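# Optimal Error Probability of Large Optical Fiber and Isotropic MIMO Channels: A Dispersion Transition at Cubic Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract**—Large-system analyses of quasi-static multiple-input multiple-output (MIMO) channels, including the Jacobi model of multimode fibers, give upper and lower bounds on the optimal error probability near capacity. The bounds do not match, and they require the blocklength $L$ to be proportional to the number $m$ of spatial modes. This paper determines the optimal error probability up to an additive error that vanishes as $m\to\infty$, without tying $L$ to $m$. The channel is isotropic and known at the receiver, and its per-mode signal-to-noise ratios (SNRs) are bounded, with a nonvanishing average. One further spectral condition is used. It is automatic if $L=o(m^5)$, and it holds at every blocklength for Rayleigh and Jacobi channels with fixed dimension ratios. The answer is a scalar optimization that trades an entropy cost of order $m^2$ against a dispersion term of order $\sqrt{mL}$. It shows that Gaussian shell codebooks are second-order optimal for $L=o(m^3)$, and that this range is sharp. For a fiber with all modes excited and a fixed proper fraction detected, we obtain an explicit transition curve at $L\asymp m^3$, whose two ends have the form of the known upper and lower bounds.

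## I. Introduction

A multicore or multimode fiber carries many spatial streams, which couple strongly as they propagate. When losses are negligible the coupling is unitary, and a link that addresses some of the modes sees a block of a unitary matrix [2]. Dar *et al.* [3] took this matrix to be Haar distributed and analyzed the resulting Jacobi channel. Karadimitrakis *et al.* [4] computed its outage probability for a large number of modes. Both works assume infinitely long codes.

The finite blocklength (FBL) theory of Hayashi [5] and Polyanskiy *et al.* [6] has been applied to MIMO channels in two regimes. With a fixed number of antennas, Yang *et al.* [7] showed that quasi-static channels have zero dispersion under regularity conditions on the fading. Collins and Polyanskiy [8] treated coding over many fading blocks. They found that orthogonal designs can reduce the dispersion of rank-one channels, while the Gaussian input is optimal at higher rank.

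In the second regime, all dimensions grow in proportion to $L$. Hoydis *et al.* [9] studied Rayleigh channels, Zhang and Song [10] Rayleigh-product channels, and Zhang *et al.* [1] Jacobi channels. With $M$ transmit modes, and a rate per transmit mode that exceeds the ergodic capacity by $r/\sqrt{ML}$, their bounds on the limiting error probability read
$$
\min\Big\{\Phi\Big(\frac{r}{\sqrt{\Xi_-}}\Big),\frac12\Big\}\le \mathbb P_{\rm e}\le\Phi\Big(\frac{r}{\sqrt{\Xi_+}}\Big).\tag{1}
$$
Here $\Xi_-=\beta V_1+V_2$, $\Xi_+=\Xi_-+V_3$, and $\beta=L/M$. The terms $V_1$, $V_2$, and $V_3$ come from the fading, the noise, and the Gram matrix of the codeword, respectively.

The gap in (1) is left open in these works; see [9, Remark 3]. Optical links raise a second question, because their codes are much longer than their number of modes. For long codes one expects the term $\beta V_1$ to dominate. However, if all modes of a lossless fiber are excited, unitarity forces $V_1=0$. The gap in (1) then persists however large $\beta$ is, and the outage probability cannot resolve it. We answer both questions with one formula.

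*Challenges:* The variance of the information density depends on the codeword, and the energy constraint gives little control over it. A converse must therefore quantify how many messages are lost by using atypical Gram matrices. A matching construction must lose no more. This rules out the usual argument in which the output law of the code is compared with a Gaussian law at negligible cost.

*Contributions:* Under Assumptions A and B of Section III, we prove the following.

(i) We determine the optimal error probability of isotropic channels up to $o(1)$. No ratio among the blocklength and the numbers of transmit and receive modes is fixed.

(ii) Gaussian shell codebooks are optimal when $L=o(m^3)$, and also for longer codes when the mutual information fluctuates on a scale larger than $1/m$. In the proportional regime, the upper bound in (1) is therefore exact for both signs of $r$.

(iii) For deterministic singular values and error probability below $1/2$, we find a critical blocklength beyond which codewords with orthogonal rows are second-order optimal, provided $L\ge M$. For the fully excited, partly detected fiber, the optimal error probability moves from the upper expression in (1) to the lower one, including its value $1/2$, as $L/m^3$ grows from $0$ to $\infty$.

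*Paper Outline:* Section II formulates the problem and Section III states the results. Section IV gives a numerical example and Section V concludes. The proofs are in the appendices.

*Notations:* Logarithms are natural, and $\Phi$ is the standard normal distribution function. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $o_P$ and $\mathcal O_P$ denote orders in probability, and $\Rightarrow$ denotes convergence in distribution. The positive constants $c$ and $K$ may change from line to line.

## II. System Model and Problem Formulation

### A. System Model

A codeword $\mathbf S\in\mathbb C^{M\times L}$ is received as
$$
\mathbf R=\mathbf H\mathbf S+\sigma\mathbf W,
$$
where $\mathbf W$ has independent $\mathcal{CN}(0,1)$ entries. The random matrix $\mathbf H\in\mathbb C^{N\times M}$ is independent of $(\mathbf S,\mathbf W)$ and is known only to the receiver. It is *isotropic*: $\mathbf{HU}$ has the law of $\mathbf H$ for every fixed unitary $\mathbf U$.

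Let $m=\min\{M,N\}$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the squared singular values of $\mathbf H$. Define
$$
a_i=\frac{\lambda_i}{\lambda_i+\sigma^2},\qquad \alpha=\sum_i a_i,\qquad \mathcal I=\sum_i\log\Big(1+\frac{\lambda_i}{\sigma^2}\Big),
$$
$$
v_2=\sum_i a_i(2-a_i),\qquad v_3=\sum_i a_i^2-\frac{\alpha^2}{M}.
$$
Then $0\le v_3\le v_2\le m$. In (1), $V_2$ and $V_3$ are the limits of $v_2/M$ and $v_3/M$, and $V_1$ is the asymptotic variance of $\mathcal I$.

### B. Jacobi Model

For a fiber with $n$ available modes, $\mathbf H$ is an $N\times M$ block of an $n\times n$ Haar unitary matrix. This channel is isotropic. We call the fiber *fully excited* if $M=n$. In that case $\mathbf{HH}^H=\mathbf I_N$, so the receiver observes a random $N$-dimensional projection of the signal, and $\mathcal I$ is deterministic.

### C. Optimal Average Error Probability

A code has $G$ equally likely codewords, each satisfying $\|\mathbf S\|_F^2\le ML$, and a decoder that uses $(\mathbf R,\mathbf H)$. Let $\mathrm P_{\rm e}(L,G)$ be the infimum over codes of the error probability, averaged over the message, the noise, and the channel. Let $G^*(L,\varepsilon)$ be the largest $G$ with $\mathrm P_{\rm e}(L,G)\le\varepsilon$.

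### D. Information Density and Error Bounds

Put $\mathbf A=\operatorname{diag}(a_1,\dots,a_m)$ and $\mathbf B=(\mathbf I-\mathbf A)^{1/2}$. A singular value decomposition followed by whitening gives the equivalent channel
$$
\mathbf Z=\mathbf A^{1/2}\mathbf X+\mathbf B\mathbf W,\qquad \mathbf X=\mathbf V^H\mathbf S,
$$
where $\mathbf W$ is now $m\times L$. By isotropy, $\mathbf V$ can be taken to be the first $m$ columns of an $M\times M$ Haar unitary $\mathbf U$ independent of $\mathbf A$. The receiver knows $\mathbf A$ and $\mathbf V$.

To each codeword we attach
$$
p=\frac{\|\mathbf S\|_F^2}{ML},\qquad \mathbf C=\frac{\mathbf{SS}^H}{L}-p\mathbf I,\qquad \tau(\mathbf S)=\frac{L\operatorname{Tr}\mathbf C^2}{M^2-1}.
$$
Gaussian codewords have $\tau\approx1$. Codewords with orthogonal rows of equal energy have $\tau=0$. Since $\mathbf S$ has rank at most $\min\{M,L\}$,
$$
p^2\tau_0\le\tau(\mathbf S)\le L,\qquad \tau_0:=\max\{0,\,1-L/M\}.\tag{2}
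$$

Let $\mathbb Q$ be the law under which $\mathbf Z$ has independent $\mathcal{CN}(0,1)$ entries. The information density relative to $\mathbb Q$ is
$$
J=L\mathcal I+\|\mathbf Z\|_F^2-\|\mathbf W\|_F^2=L\mathcal I-L\alpha(1-p)+\xi+\zeta,\tag{3}
$$
where
$$
\xi=L\operatorname{Tr}(\mathbf{AV}^H\mathbf{CV}),\qquad
\zeta=2\operatorname{Re}\operatorname{Tr}(\mathbf W^H\mathbf{BA}^{1/2}\mathbf X)-\operatorname{Tr}\big(\mathbf A(\mathbf{WW}^H-L\mathbf I)\big).
$$

We use two standard bounds [5], [6], [12]. Let $\Psi(\mathbf Z)$ be any function, possibly depending on $\mathbf A$, with $\mathbb E_{\mathbb Q}e^{\Psi}\le1$. Then a code with codewords $\mathbf S_1,\dots,\mathbf S_G$ has error probability at least
$$
\frac1G\sum_{k=1}^G\mathbb P\big(J-\Psi\le\log G-\log m\mid\mathbf S=\mathbf S_k\big)-\frac1m.\tag{4}
$$
Next, let $\mathbf S$ have any law supported on $\{p\le1\}$, and let $\mathbb P_Z$ be the induced law of $\mathbf Z$ given the channel. Then
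$$
\mathrm P_{\rm e}(L,G)\le\mathbb P\Big(J-\log\frac{d\mathbb P_Z}{d\mathbb Q}(\mathbf Z)\le\log G+\log m\Big)+\frac1m.\tag{5}
$$

### E. Problem Formulation

We seek a function $\Psi$ and an input law for which (4) and (5) agree asymptotically. The lower bound in (1) corresponds to $\Psi=0$, which lets the transmitter choose $\tau$ at no cost. The upper bound corresponds to $\tau=1$. The task is to find the true cost of choosing $\tau\ne1$.

## III. Main Results

We consider an arbitrary sequence of isotropic channels, noise powers, blocklengths $L\ge1$, and code sizes $G\ge1$. The sequence index is suppressed.

**Assumption A.** (Many modes, moderate SNR) We have $m\to\infty$. For some constant $K_0$, with probability tending to one, $\lambda_1\le K_0\sigma^2$ and $\frac1m\sum_i\lambda_i\ge\sigma^2/K_0$.

**Assumption B.** (Very long codes) We have $\min\{1/v_3,\;Lv_3^2/m^5\}\to0$ in probability, where $1/0=\infty$.

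The minimum is at most $(L/m^5)^{1/3}$, so Assumption B holds for every channel when $L=o(m^5)$. It holds for every $L$ if $v_3=0$ or if $v_3\to\infty$ in probability. Under Assumption A, the latter occurs if $M-N\to\infty$, because $v_3\ge\alpha^2(1/m-1/M)$. It also occurs if the empirical law of the $a_i$ has a limit that is not a point mass. Thus both assumptions hold, at every blocklength, for Rayleigh and Jacobi channels with fixed positive dimension ratios and fixed SNR.

### A. The Optimal Error Probability

With $\phi(x)=x-\log(1+x)$, define for $\tau\ge0$
$$
D_\tau=\frac12\sum_{i,j=1}^m\phi\big((\tau-1)a_ia_j\big),\qquad \theta_\tau=\sqrt{L(v_2+\tau v_3)},
$$
$$
F(\tau)=\mathbb E\,\Phi\Big(\frac{\log G-L\mathcal I+D_\tau}{\theta_\tau}\Big).
$$
The expectation is over the singular values. On the event $\mathbf H=\mathbf 0$, the integrand is taken to be $1$.

**Theorem 1.** *Under Assumptions A and B,*
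$$
\mathrm P_{\rm e}(L,G)=\inf_{\tau\ge\tau_0}F(\tau)+o(1).
$$

*Proof:* See Appendices A–C. ∎

Since the sequence $G$ is arbitrary, the approximation is uniform in the rate. Codewords with parameter $\tau$ give the information density the standard deviation $\theta_\tau$, conditionally on the singular values. They also change the variance of the $(i,j)$ entry of the received Gram matrix by the factor $1+(\tau-1)a_ia_j$. The cost $D_\tau$ is the relative entropy of this change, which is of order $m^2$ for fixed $\tau\ne1$. It competes with $\theta_\tau\asymp\sqrt{mL}$ when $L\asymp m^3$.

### B. Optimality of Gaussian Codebooks

By a *Gaussian shell codebook* we mean independent Gaussian codewords conditioned on $1-(m\sqrt{ML})^{-1}\le p\le1$.

**Theorem 2.** *Let Assumptions A and B hold. Suppose that either*

(i) *$L=o(m^3)$, or*

(ii) *$\sup_x\mathbb P(|\mathcal I-x|\le K/m)\to0$ for every fixed $K$.*

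*Then $\mathrm P_{\rm e}(L,G)=F(1)+o(1)$, and Gaussian shell codebooks attain this value.*

*In particular, suppose that $\mathcal I-\mathbb E\mathcal I\Rightarrow\mathcal N(0,V_1)$ with $V_1>0$, and that $v_2/M\to V_2$ and $v_3/M\to V_3>0$ in probability. Then, for every sequence of blocklengths,*
$$
\mathrm P_{\rm e}(L,G)=\Phi\Big(\frac{\log G-L\,\mathbb E\mathcal I}{\sqrt{ML\,\Xi_+}}\Big)+o(1).\tag{6}
$$

*Proof:* See Appendix D. ∎

**Remark 1. Comparison with the proportional regime:** At fixed SNR, the hypotheses of (6) hold for Rayleigh channels with fixed $N/M$ [14]. They also hold for Jacobi channels with fixed $N/n,M/n\in(0,1)$, not both equal to $1/2$. This follows from [13, Proposition 1.1 and Theorem 1.3], after the unit eigenvalues are removed when $M+N>n$ [3]. For these channels, the upper expression in (1) is the exact answer for every $r$, and it remains so when $\beta\to0$ or $\beta\to\infty$.

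### C. The Dispersion Transition

Condition (ii) fails when the singular values are deterministic.

**Theorem 3.** *Let Assumptions A and B hold, with deterministic singular values. Fix $\varepsilon\in(0,1/2)$ and let $z=-\Phi^{-1}(\varepsilon)$. Then*
$$
\log G^*(L,\varepsilon)=L\mathcal I-\min_{\tau_0\le\tau\le1}\{D_\tau+z\theta_\tau\}+o(\sqrt{mL}),\tag{7}
$$
*and the minimizer is unique. If $L\ge M$ and $v_3>0$, the minimizer is $\tau=0$ if and only if*
$$
L\ge L_{\rm c}:=\frac{v_2}{z^2v_3^2}\Big(\sum_{i,j}\frac{a_i^2a_j^2}{1-a_ia_j}\Big)^2.
$$
*In that case, independent uniform codewords with $\mathbf{SS}^H=L\mathbf I$ attain (7).*

For the fully excited fiber, the whole transition is explicit.

**Theorem 4.** *Consider the Jacobi channel with $M=n\to\infty$ and $N=yn$, where $y\in(0,1)$ and $\sigma^2$ are fixed. Here $\mathcal I=N\log(1+\sigma^{-2})$. Put*
$$
a=\frac1{1+\sigma^2},\qquad V_2=ya(2-a),\qquad V_3=y(1-y)a^2.
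$$
*Suppose that $\sqrt{n^3/L}\to\kappa\in[0,\infty]$ and $(\log G-L\mathcal I)/\sqrt{nL}\to r\in\mathbb R$. Then*
$$
\mathrm P_{\rm e}(L,G)\to
\begin{cases}
\Phi\big(r/\sqrt{V_2+V_3}\big),&\kappa=\infty,\\[4pt]
\displaystyle\Phi\Big(\min_{\tau\ge0}\frac{r+\frac12\kappa y^2\phi(a^2(\tau-1))}{\sqrt{V_2+\tau V_3}}\Big),&0<\kappa<\infty,\\[10pt]
\min\{\Phi(r/\sqrt{V_2}),\,1/2\},&\kappa=0.
\end{cases}\tag{8}
$$
*For $r\ne0$, the middle value lies strictly between the other two. Moreover, if $\kappa=0$ and $\varepsilon\in(1/2,1)$ is fixed, then*
$$
\log G^*(L,\varepsilon)=L\mathcal I+(1+o(1))\,\frac L2\Big(\frac1N-\frac1n\Big)\big(\Phi^{-1}(\varepsilon)\big)^2.\tag{9}
$$

*Proof of Theorems 3 and 4:* See Appendix D. ∎

**Remark 2. Comparison with the upper and lower bounds:** The first and last lines of (8) are the two sides of (1) with $V_1=0$. Each is thus the exact answer for the same fiber, at a different blocklength.

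**Remark 3. Comparison with Gaussian codebooks:** Suppose that all but a vanishing fraction of the codewords have $\tau(\mathbf S)=1+o(1)$, as in a typical spherical or Gaussian shell codebook. Cases 0 and 1 of Appendix B show that the error probability is then at least $F(1)-o(1)$. Such codes are strictly suboptimal in Theorem 4 when $\kappa<\infty$ and $r\ne0$. Hence the range in Theorem 2(i) cannot be enlarged. In [8], orthogonal designs help only at rank one, where they lose no mutual information. Here orthogonality does lose mutual information, but the loss $D_0$ does not grow with $L$.

**Remark 4. Assumption B cannot be dropped:** Let $M=n$, $N=n-1$, and $G=\lceil e^{L\mathcal I}\rceil$, so that $\inf F\ge1/2$. Here $\mathbf H^H\mathbf H=\mathbf I-\mathbf{uu}^H$ for a uniform unit vector $\mathbf u$. The input covariance $\mathbf I+\delta(\mathbf e_1\mathbf e_1^H-\mathbf I/n)$ gives the mutual information $\mathcal I+a\delta(1/n-|u_1|^2)+\mathcal O(\delta^2)$. Apply the outage coding theorem [15] at fixed $n$ and let $\delta\downarrow0$. This gives
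$$
\limsup_{L\to\infty}\mathrm P_{\rm e}\le\mathbb P(|u_1|^2\ge1/n)=(1-1/n)^{n-1},
$$
which tends to $1/e<1/2$. So the formula of Theorem 1 fails for this channel if $L$ grows fast enough.

## IV. Numerical Example

Take $M=n=40$, $N=10$, $\sigma^{-2}=4$, and $\varepsilon=10^{-3}$. Then $v_2=9.6$, $v_3=4.8$, $D_0\approx19.1$, and $L_{\rm c}\approx565$. The table lists the backoff from $L\mathcal I$ in nats. It evaluates the asymptotic formulas without their remainders and is not a simulation.

| $L$ | Minimizing $\tau$ | Gaussian, $z\theta_1$ | Optimal, from (7) | Ignoring the cost, $z\theta_0$ |
|---|---|---|---|---|
| $10^2$ | 0.36 | 117 | 110 | 96 |
| $10^3$ | 0 | 371 | 322 | 303 |
| $10^4$ | 0 | 1173 | 977 | 957 |

For long codes, the dispersion falls from $v_2+v_3=14.4$ to $v_2=9.6$.

## V. Conclusion

Under Assumptions A and B, the optimal error probability of a large isotropic MIMO channel is governed by one scalar parameter of the codeword Gram matrix. Changing this parameter is too costly when $L=o(m^3)$. In a fully excited, partly detected fiber it becomes profitable at $L\asymp m^3$. The approximation proved here is additive and has no explicit rate, so it does not give relative accuracy for vanishing error probabilities.

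## Appendix A: Auxiliary Results

### A. Conventions

Choose a sequence $\eta\to0$ with $\eta\ge m^{-1/2}$, slowly enough that the following set $\Omega$ of spectra has probability tending to one. On $\Omega$, the inequalities of Assumption A hold and the minimum in Assumption B is at most $\eta$. We prove all estimates for an arbitrary deterministic sequence of spectra in $\Omega$. They therefore hold uniformly on $\Omega$ and can be averaged. Likewise, estimates for arbitrary deterministic codewords apply to random codewords by conditioning.

On $\Omega$ we have $a_i\le1-c$ and $cm\le\alpha\le v_2$, and at least $cm$ of the $a_i$ exceed $c$. It follows that
$$
c\sqrt{mL}\le\theta_\tau\le\sqrt{mL(1+\tau)},\qquad |D_\tau-D_t|\le Km^2|\tau-t|,\tag{10}
$$
$$
D_\tau\ge cm^2(1+\tau)\quad\text{if $\tau$ stays away from }1.\tag{11}
$$
Every sequence $\tau\ge0$ has a subsequence of one of three types, none of which involves the spectrum:

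- (T1) $\tau\to1$;
- (T2) $|\tau-1|\ge c$ and $m^3(1+\tau)/L\to\infty$;
- (T3) $|\tau-1|\ge c$ and $m^3(1+\tau)\le KL$.

We record three elementary facts. First, $|\Phi(x/\theta)-\Phi(x/\theta')|\le|\log(\theta/\theta')|$ for all $x$.

Second, for $0<\delta<1/2$ put $\tau'=\delta+(1-\delta)\tau$. The function $D_\tau$ is convex with $D_1=0$, and $|\theta_{\tau'}^2/\theta_\tau^2-1|\le\delta$. Hence
$$
D_{\tau'}\le(1-\delta)D_\tau,\qquad\sup_x|\Phi(x/\theta_{\tau'})-\Phi(x/\theta_\tau)|\le\delta.\tag{12}
$$

Third, if $Y/\theta_1\to-\infty$ in probability, then
$$
\mathbb P(Y\le x)\ge\Phi(x/\theta_1)-o(1)\quad\text{uniformly in }x.\tag{13}
$$
To see this, treat $x\ge-K\theta_1$ and $x<-K\theta_1$ separately and let $K\to\infty$.

Write $\tilde{\mathbf C}=\mathbf U^H\mathbf{CU}$. Unitary conjugation acts irreducibly on traceless Hermitian matrices. Therefore $\mathbb E\tilde{\mathbf C}=\mathbf 0$ and, for Hermitian $\mathbf Y$,
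$$
\mathbb E\big[(\operatorname{Tr}\mathbf Y\tilde{\mathbf C})^2\big]=\frac{\tau(\mathbf S)}L\Big(\operatorname{Tr}\mathbf Y^2-\frac{(\operatorname{Tr}\mathbf Y)^2}M\Big).\tag{14}
$$
For locally Lipschitz $f$ we use the Poincaré inequality
$$
\operatorname{Var}f(\mathbf W,\mathbf U)\le\tfrac12\mathbb E|\nabla_{\mathbf W}f|^2+\tfrac6M\mathbb E|\nabla_{\mathbf U}f|^2,\tag{15}
$$
with gradients in the Frobenius metric. It follows by tensorization from the Gaussian Poincaré inequality and the logarithmic Sobolev inequality on the unitary group, whose constant is at most $6/M$ [16, Theorem 15].

### B. Fluctuations of the Information Density

**Lemma 1.** *Let $\tau=\tau(\mathbf S)$. Then $\mathbb E\xi^2=L\tau v_3$ and $\mathbb E\zeta^2\le Lv_2$. If $p\to1$, then, possibly on an enlarged probability space,*
$$
\xi+\zeta=\theta_\tau T+o_P\big(\theta_\tau+D_\tau\mathbf 1_{\{\tau>2\}}\big),\qquad T\Rightarrow\mathcal N(0,1).
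$$

*Proof:* The formula for $\mathbb E\xi^2$ is (14) with $\mathbf Y=\bar{\mathbf A}:=\operatorname{diag}(\mathbf A,\mathbf 0)$.

*Step 1: The noise term.* Given $\mathbf V$, the variable $\zeta$ is a sum of independent centered terms $2\operatorname{Re}(\bar wb)-a(|w|^2-1)$, one for each entry $w$ of $\mathbf W$. Such a term has variance $a^2+2|b|^2$. For small $u$, its characteristic function is
$$
\frac{e^{\mathrm iua}}{1+\mathrm iua}\exp\Big(-\frac{u^2|b|^2}{1+\mathrm iua}\Big)=\exp\Big(-\frac{u^2}2(a^2+2|b|^2)(1+\mathcal O(u))\Big).
$$
The variances add up to
$$
L\sum_i\big(a_i^2+2pa_i(1-a_i)\big)+2L\operatorname{Tr}(\mathbf{AB}^2\mathbf V^H\mathbf{CV}).
$$
The mean of this quantity is at most $Lv_2$. By (14) and (2), its last term is $\mathcal O_P(L\sqrt m)=o_P(Lv_2)$. So if $p\to1$, the conditional characteristic function of $\zeta/\sqrt{Lv_2}$ given $\mathbf V$ tends to $e^{-u^2/2}$ in probability.

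*Step 2: The case $v_3\ge1/\eta$.* We may assume $\tau>0$. We follow the method of Meckes [17] for eigenfunctions of the Laplacian. Let $\{\mathbf Y_k\}$ be an orthonormal basis of the Hermitian matrices, and let $\partial_k$ differentiate along $\mathbf Ue^{\mathrm it\mathbf Y_k}$. Then $\partial_k\tilde{\mathbf C}=\mathrm i[\tilde{\mathbf C},\mathbf Y_k]$. The identity $\sum_k\mathbf Y_k\mathbf Y\mathbf Y_k=(\operatorname{Tr}\mathbf Y)\mathbf I$ shows that $f=\operatorname{Tr}\bar{\mathbf A}\tilde{\mathbf C}=\xi/L$ satisfies
$$
\sum_k\partial_k^2f=-2Mf,\qquad \Gamma:=|\nabla f|^2=\|[\bar{\mathbf A},\tilde{\mathbf C}]\|_F^2.
$$
Integration by parts gives $\mathbb E\Gamma=2M\,\mathbb Ef^2\ge2v_3\operatorname{Tr}\mathbf C^2/M$.

Since $\mathbf 0\preceq\bar{\mathbf A}\preceq\mathbf I$, commutation with $\bar{\mathbf A}$ does not increase the Frobenius norm. Hence $|\nabla\Gamma|\le4\|\mathbf C\|\sqrt\Gamma$, and (15) yields $\operatorname{Var}\Gamma\le48(\mathbb E\Gamma)^2/v_3$.

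Let $\psi$ be the characteristic function of $\hat f=f/\sqrt{\mathbb Ef^2}$. A second integration by parts gives
$$
\psi'(u)=-u\,\mathbb E\Big[\frac{\Gamma}{\mathbb E\Gamma}e^{\mathrm iu\hat f}\Big]=-u\psi(u)+\mathcal O\big(|u|v_3^{-1/2}\big).
$$
Thus $\psi(u)\to e^{-u^2/2}$. By Step 1, the normalized $\xi$ and $\zeta$ converge jointly to independent standard normal variables. Take $T=(\xi+\zeta)/\theta_\tau$.

*Step 3: The case $v_3<1/\eta$.* Now $v_3\le\sqrt m$ and $Lv_3^2\le\eta m^5$. If $\tau\le2$, then $\sqrt{L\tau v_3}=o(\theta_\tau)$. If $\tau>2$, then (10) and (11) give
$$
\sqrt{L\tau v_3}\le\eta^{1/4}(mL)^{1/4}(m^2\tau)^{1/2}=o(\theta_\tau+D_\tau).
$$
We may therefore replace $\xi$ by an independent $\xi'\sim\mathcal N(0,L\tau v_3)$ and take $T=(\xi'+\zeta)/\theta_\tau$. ∎

### C. The Received Gram Matrix

Define
$$
\mathbf E=\frac{\mathbf{ZZ}^H-L\mathbf I}{\sqrt L},\qquad s_{ij}(t)=1+(t-1)a_ia_j.
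$$
On $\Omega$ we have $s_{ij}(t)\ge c$ for all $t\ge0$. We consider codewords for which
$$
1-p\le K\sqrt{(1+\tau)/(mL)},\qquad\tau=\tau(\mathbf S).\tag{16}
$$
By (2), this implies $1-p=\mathcal O(m^{-1/2})$.

**Lemma 2.** *Under (16), for uniformly bounded deterministic real weights $w_{ij}$,*
$$
\sum_{i,j}w_{ij}|E_{ij}|^2=\sum_{i,j}w_{ij}s_{ij}(\tau)+o_P\big(m^2(1+\tau)\big).
$$
*Under $\mathbb Q$, for any sequence $L$, we have $\|\mathbf E\|_F=m(1+o_P(1))$.*

*Proof:* By linearity we may assume $0\le w_{ij}\le1$. With $\mathbf N=\mathbf A^{1/2}\mathbf V^H\mathbf{SW}^H\mathbf B$,
$$
\mathbf E=\sqrt L(p-1)\mathbf A+\sqrt L\,\mathbf A^{1/2}\mathbf V^H\mathbf{CVA}^{1/2}+\frac{\mathbf N+\mathbf N^H}{\sqrt L}+\mathbf B\frac{\mathbf{WW}^H-L\mathbf I}{\sqrt L}\mathbf B.
$$
The last three terms are centered and uncorrelated. Using (14) for the first of them,
$$
\mathbb E|E_{ij}|^2=L(1-p)^2a_i^2\delta_{ij}+\tau a_ia_j\Big(1-\frac{\delta_{ij}}M\Big)+p(a_i+a_j-2a_ia_j)+(1-a_i)(1-a_j).
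$$
By (16), $\sum_{i,j}\big|\mathbb E|E_{ij}|^2-s_{ij}(\tau)\big|=\mathcal O(m^{3/2}(1+\tau))$.

The seminorm $f=(\sum w_{ij}|E_{ij}|^2)^{1/2}$ is dominated by $\|\mathbf E\|_F$. Consequently,
$$
|\nabla_{\mathbf W}f|^2\le\frac{4\|\mathbf Z\|^2}L\le4+4\|\mathbf E\|_F,\qquad
|\nabla_{\mathbf U}f|\le2\sqrt L\|\mathbf{CV}\|_F+\frac{2\|\mathbf{SW}^H\|_F}{\sqrt L}.
$$
We have $L\,\mathbb E\|\mathbf{CV}\|_F^2\le mM\tau$ and $\mathbb E\|\mathbf{SW}^H\|_F^2\le mML$. So (15) gives $\operatorname{Var}f\le Km(1+\tau)$. Since $\mathbb Ef^2\le Km^2(1+\tau)$, we obtain $f^2-\mathbb Ef^2=\mathcal O_P(m^{3/2}(1+\tau))$.

Under $\mathbb Q$, we have $\mathbb E\|\mathbf E\|_F^2=m^2$, and the same bound on the Gaussian gradient gives $\operatorname{Var}\|\mathbf E\|_F\le Km$. ∎

Densities of Hermitian matrices are taken with respect to the Lebesgue measure of the Frobenius inner product. A *Gaussian Hermitian matrix of variance $t$* has density proportional to $\exp(-\|\mathbf E\|_F^2/(2t))$, and it is *standard* if $t=1$. Let $q_d$ be the density of $(\mathbf{YY}^H-L\mathbf I)/\sqrt L$, where $\mathbf Y$ is $d\times L$ with independent $\mathcal{CN}(0,1)$ entries and $d\le L$. The next lemma is a coarse form of the comparison of Wishart and Gaussian densities in [18], [19].

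**Lemma 3.** *Let $2d\le\varrho\le\sqrt L/2$. On the ball $\|\mathbf E\|_F\le\varrho$, the logarithms of $q_d$ and of the standard Gaussian density differ by at most $K(1+\varrho^3/\sqrt L)$.*

*Proof:* The Wishart formula gives $q_d(\mathbf E)\propto\det(\mathbf I+\mathbf E/\sqrt L)^{L-d}e^{-\sqrt L\operatorname{Tr}\mathbf E}$. On the ball, a Taylor expansion shows that the logarithm of this expression is $-\frac12\|\mathbf E\|_F^2+\mathcal O(\varrho^3/\sqrt L)$. Both laws have $\mathbb E\|\mathbf E\|_F^2=d^2$, so both give the ball a mass in $[3/4,1]$. This bounds the ratio of their normalizing constants. ∎

When $m^3(1+\tau)\le KL$, we apply Lemma 3 with $d=m$ or $d=2m$ and with
$$
\varrho=m^{1.1}\sqrt{1+\tau},\qquad\text{so that}\qquad\frac{\varrho}{\sqrt L}\to0,\quad\frac{\varrho^3}{\sqrt L}=\mathcal O\big(m^{1.8}(1+\tau)\big).\tag{17}
$$
Define the probability densities
$$
\gamma_t(\mathbf E)=\prod_{i,j=1}^m\big(2\pi s_{ij}(t)\big)^{-1/2}\exp\Big(-\frac{|E_{ij}|^2}{2s_{ij}(t)}\Big),\qquad t\ge0.
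$$

**Lemma 4.** *Suppose that (16) holds, $m^3(1+\tau)\le KL$, and $t\ge0$ satisfies $|t-\tau|=o(1+\tau)$. Then*
$$
\log\frac{\gamma_t(\mathbf E)}{q_m(\mathbf E)}=D_\tau+o_P\big(m^2(1+\tau)\big).
$$

*Proof:* By Lemma 2, $\|\mathbf E\|_F\le\varrho$ with probability tending to one. Lemma 3 then allows us to replace $q_m$ by $\gamma_1$. We have
$$
\log\frac{\gamma_t(\mathbf E)}{\gamma_1(\mathbf E)}=\frac12\sum_{i,j}\Big[\Big(1-\frac1{s_{ij}(t)}\Big)|E_{ij}|^2-\log s_{ij}(t)\Big].
$$
The weights are bounded. By Lemma 2 we may replace $|E_{ij}|^2$ by $s_{ij}(\tau)$, and then by $s_{ij}(t)$. The result is $D_t$, and (10) completes the proof. ∎

## Appendix B: Proof of Theorem 1, Converse

### Step 1: Choice of the auxiliary output law

We reward outputs whose Gram matrix is atypical under $\mathbb Q$. This is related to the observation of Polyanskiy and Verdú [11] that the outputs of good codes resemble the capacity-achieving output law. The use of a mixture over a grid follows [5].

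Let $h(\mathbf Z)=(L+\|\mathbf{ZZ}^H-L\mathbf I\|_F)^{1/2}$. Since $\|\mathbf Z\|\le h$, the gradient of $h$ has norm at most $1$. Let $h_0$ be the median of $h$ under $\mathbb Q$. Gaussian concentration gives $\mathbb Q(|h-h_0|\ge u)\le2e^{-u^2}$, and hence $\mathbb E_{\mathbb Q}e^{(h-h_0)^2/2}\le3$. Set
$$
e^{\Psi}=\frac13+\frac19e^{(h-h_0)^2/2}+\frac13\sum_{k\ge0}\frac1{(k+1)(k+2)}\,\frac{\gamma_{k/m}(\mathbf E)}{q_m(\mathbf E)},\tag{18}
$$
omitting the sum if $L<m$. Then $\mathbb E_{\mathbb Q}e^\Psi\le1$ and $\Psi\ge-\log3$.

### Step 2: A bound for every codeword

Put $x=\log G-L\mathcal I$ and $Y=J-\Psi+\log m-L\mathcal I$. By (4), it suffices to prove
$$
\mathbb P(Y\le x)\ge\inf_{t\ge\tau_0}F(t)-o(1)
$$
for an arbitrary sequence of codewords. Let $\tau=\tau(\mathbf S)$. Lemma 1 gives $\xi+\zeta=\mathcal O_P(\sqrt{mL(1+\tau)})$. After passing to a subsequence, one of the following four cases holds.

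*Case 0: $(1-p)\sqrt{mL/(1+\tau)}\to\infty$.* The term $L\alpha(1-p)$ in (3) dominates $\sqrt{mL(1+\tau)}$. Thus $Y/\theta_1\to-\infty$ in probability, and (13) gives the lower bound $F(1)-o(1)$.

In the remaining cases (16) holds, so $p\to1$.

*Case 1: $\tau$ has type (T1).* Lemma 1 gives $Y\le\theta_1(T+o_P(1))$. The lower bound is again $F(1)-o(1)$.

*Case 2: $\tau$ has type (T2).* Let $f=\|\mathbf E\|_F$, let $f_0$ be its median under $\mathbb Q$, and let $\mu=m\sqrt{1+\tau}$. Lemma 2 gives $f_0=m(1+o(1))$ and
$$
f^2=m^2+(\tau-1)\alpha^2+o_P(\mu^2).
$$
With probability tending to one, $f+f_0\le K\mu$ and $|f-f_0|\ge c\mu$. Since $h^2=L+\sqrt Lf$,
$$
(h-h_0)^2=\frac{L(f-f_0)^2}{(h+h_0)^2}\ge c\min\{\mu^2,\mu\sqrt L\}.
$$
The ratio of this minimum to $\sqrt{mL(1+\tau)}$ is $\min\{\sqrt{m^3(1+\tau)/L},\sqrt m\}$, which tends to infinity. The second term of (18) therefore forces $Y/\theta_1\to-\infty$ in probability. By (13), the lower bound is $F(1)-o(1)$.

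*Case 3: $\tau$ has type (T3).* Keep only the term $k=\lfloor m\tau\rfloor$ in (18). The logarithm of its weight is $o(m^2(1+\tau))$. Lemma 4 and (11) give $\Psi\ge(1-o_P(1))D_\tau$.

Fix $\delta\in(0,1/2)$. By Lemma 1, with probability tending to one,
$$
Y\le\theta_\tau(T+o_P(1))-(1-\delta)D_\tau.
$$
By (12), $\mathbb P(Y\le x)\ge F(\tau')-\delta-o(1)$. It remains to check that $\tau'\ge\tau_0$ eventually. This is clear if $\tau\ge1$. Otherwise $\tau\le1-c$, and (2) gives $\tau'\ge p^2\tau_0+c\delta$. Letting $\delta\downarrow0$ completes the converse. ∎

## Appendix C: Proof of Theorem 1, Achievability

Choose $\tau\ge\tau_0$ with $F(\tau)\le\inf F+1/m$, and pass to a subsequence of one type. For types (T1) and (T2),
$$
F(\tau)\ge F(1)-o(1).\tag{19}
$$
For (T1), this follows from $D_\tau\ge0$ and $\theta_\tau/\theta_1\to1$. For (T2), (11) gives $D_\tau/\sqrt{mL(1+\tau)}\to\infty$, so (13) applies to $\theta_\tau T_0-D_\tau$ with $T_0\sim\mathcal N(0,1)$. It is therefore enough to achieve $F(1)$ in general, and $F(\tau)$ for type (T3).

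### Step 1: Gaussian shell codebooks

Let $\mathbf S$ have independent $\mathcal{CN}(0,1)$ entries, conditioned on
$$
0\le1-p\le\frac1{m\sqrt{ML}}.\tag{20}
$$
The Gamma density of $\|\mathbf S\|_F^2$ is at least $c/\sqrt{ML}$ within one standard deviation of its mean. So (20) has probability at least $c/m$. Without conditioning, the output law is $\mathbb Q$. Hence $d\mathbb P_Z/d\mathbb Q\le Km$.

Before conditioning, the last statement of Lemma 2, applied in dimension $M$, gives
$$
L\operatorname{Tr}\mathbf C^2+ML(p-1)^2=M^2(1+o_P(1)).
$$
Here $ML(p-1)^2=\mathcal O_P(1)$, so $\tau(\mathbf S)/p^2\to1$ in probability. This ratio depends only on the direction of $\mathbf S$, whose law is unchanged by the conditioning. Finally, (20) implies $L\alpha(1-p)=o(\sqrt{mL})$. Lemma 1 and (5) now give $\mathrm P_{\rm e}\le F(1)+o(1)$.

### Step 2: Codebooks with a prescribed parameter

Let $\tau$ have type (T3). Fix $\delta\in(0,1/2)$ and put $t=\delta+(1-\delta)\tau$. Then $t\ge\max\{\delta,\tau_0\}$, and $t$ also has type (T3). Define $\varrho$ by (17), with $t$ in place of $\tau$.

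We construct an input law that is invariant under left and right unitary multiplication, satisfies (20), and has $\tau(\mathbf S)/t\to1$ in probability. By left invariance, the law of $\mathbf X$ given $\mathbf V$ is that of the first $m$ rows of $\mathbf S$. Put $\mathbf E_X=(\mathbf{XX}^H-L\mathbf I)/\sqrt L$. For bounded $t$ we also require the following property.

(P) On the ball $\|\mathbf E_X\|_F\le\varrho$, the density of $\mathbf E_X$ is at most $e^{o(m^2)}$ times that of a Gaussian Hermitian matrix of variance $\tilde t=t+o(1)$.

Along a further subsequence, one of three constructions applies. None depends on the channel realization.

*(a) $t\to\infty$.* The sphere $\{p=1\}$ is connected. On it, $\tau(\mathbf S)\le2$ when all $\min\{M,L\}$ singular values of $\mathbf S$ are equal, and $\tau(\mathbf S)\ge L/2$ when $\mathbf S$ has rank one. Since $t\le KL/m^3$, some point of the sphere has $\tau(\mathbf S)=t$. Multiply it on both sides by independent Haar unitaries.

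*(b) $t$ is bounded and $M/L\to0$.* Let $\boldsymbol\Delta$ be an $M\times M$ Gaussian Hermitian matrix of variance $t$, with traceless part $\boldsymbol\Delta_0$. Condition on
$$
\|\boldsymbol\Delta_0\|\le\sqrt L/2,\qquad-\sqrt M/m\le\operatorname{Tr}\boldsymbol\Delta\le0.
$$
These events are independent. The first has probability tending to one, because $\|\boldsymbol\Delta_0\|=\mathcal O_P(\sqrt M)$. The second has probability at least $c/m$. Set
$$
\mathbf S=\sqrt L\,(\mathbf I+\boldsymbol\Delta/\sqrt L)^{1/2}\mathbf O,
$$
where $\mathbf O$ is an independent uniform $M\times L$ matrix with orthonormal rows. Then (20) holds, and $\tau(\mathbf S)=\|\boldsymbol\Delta_0\|_F^2/(M^2-1)=t+o_P(1)$. Moreover, $\mathbf E_X$ has the law of the leading $m\times m$ block of the conditioned $\boldsymbol\Delta$. So (P) holds with the factor $Km$.

*(c) $t$ is bounded and $M\ge cL$.* Let $k=\lfloor(1/M+t/L)^{-1}\rfloor$. Since $t\ge\tau_0$, we have $k\le L$. Also $k\ge cL$ and $k\le(1-c)M$, so $\nu:=k/(M-k)$ is bounded. Set
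$$
\mathbf S=\sqrt{ML/k}\;\mathbf O_1\mathbf O_2^H,
$$
where $\mathbf O_1\in\mathbb C^{M\times k}$ and $\mathbf O_2\in\mathbb C^{L\times k}$ are independent and uniform with orthonormal columns. Then $p=1$ and $\tau(\mathbf S)=\tilde tM^2/(M^2-1)$, where $\tilde t=L/k-L/M=t+o(1)$.

The leading $m\times m$ block $\mathbf P$ of the projection $\mathbf O_1\mathbf O_1^H$ has the matrix Beta density proportional to $\det(\mathbf P)^{k-m}\det(\mathbf I-\mathbf P)^{M-k-m}$, as $k,M-k\ge m$ [20]. So the density of $\mathbf E_X$ is proportional to
$$
\det(\mathbf I+\mathbf E_X/\sqrt L)^{k-m}\det(\mathbf I-\nu\mathbf E_X/\sqrt L)^{M-k-m}.
$$
Expand the logarithm on the ball, using $(M-k)\nu=k$ and $k(1+\nu)/L=1/\tilde t$. The result is $-\|\mathbf E_X\|_F^2/(2\tilde t)+\mathcal O(\varrho^3/\sqrt L)$. The Gaussian mass of the ball tends to one, which bounds the normalizing constant from above. This proves (P).

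### Step 3: The output likelihood ratio

We show that
$$
\log\frac{d\mathbb P_Z}{d\mathbb Q}(\mathbf Z)\le D_t+o_P\big(m^2(1+t)\big).\tag{21}
$$
Both laws are invariant under right unitary multiplication. Their ratio is therefore $\omega(\mathbf E)/q_m(\mathbf E)$, where $\omega$ is the density of $\mathbf E$ under $\mathbb P_Z$.

Stack $\mathbf X$ over $\mathbf W$ to form a $2m\times L$ matrix $\mathbf Y$, and put $\tilde{\mathbf E}=(\mathbf{YY}^H-L\mathbf I)/\sqrt L$. The leading block of $\tilde{\mathbf E}$ is $\mathbf E_X$, and
$$
\mathbf E=[\mathbf A^{1/2},\mathbf B]\,\tilde{\mathbf E}\,[\mathbf A^{1/2},\mathbf B]^H.
$$
The moment computation of Lemma 2 gives $\|\tilde{\mathbf E}\|_F^2=\mathcal O_P(m^2(1+t))$. So the event $\mathcal B=\{\|\tilde{\mathbf E}\|_F\le\varrho\}$ has probability tending to one.

Given $\mathbf X$, the law of the other blocks of $\tilde{\mathbf E}$ depends only on $\mathbf{XX}^H$. It can thus be computed with a Gaussian $\mathbf X$, and its density is $q_{2m}(\tilde{\mathbf E})/q_m(\mathbf E_X)$. By continuity, this holds for every positive definite $\mathbf{XX}^H$. On $\mathcal B$, Lemma 3 bounds this density by $e^{o(m^2(1+t))}$ times the standard Gaussian density of those blocks.

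If those blocks were standard Gaussian, $\mathbf E-\mathbf A^{1/2}\mathbf E_X\mathbf A^{1/2}$ would have independent centered Gaussian entries on and above the diagonal, with variances $1-a_ia_j$. Its density would be $\gamma_0$. Let $\omega_{\mathcal B}$ be the density of the measure $\mathbb P(\mathbf E\in\cdot\,,\mathcal B)$. We conclude that, for almost every $\mathbf E'$,
$$
\omega_{\mathcal B}(\mathbf E')\le e^{o(m^2(1+t))}\,\mathbb E\Big[\gamma_0\big(\mathbf E'-\mathbf A^{1/2}\mathbf E_X\mathbf A^{1/2}\big)\mathbf 1_{\{\|\mathbf E_X\|_F\le\varrho\}}\Big].\tag{22}
$$

In cases (b) and (c), property (P) and Gaussian convolution bound the right side by $e^{o(m^2)}\gamma_{\tilde t}(\mathbf E')$.

In case (a), the expectation in (22) is at most $\gamma_0(\mathbf 0)$. At the actual output, Lemma 2 gives
$$
\log\frac{\gamma_0(\mathbf 0)}{\gamma_t(\mathbf E)}=\frac12\sum_{i,j}\Big[\log\frac{s_{ij}(t)}{s_{ij}(0)}+\frac{|E_{ij}|^2}{s_{ij}(t)}\Big]=o_P(m^2t).
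$$

In all three cases, Lemma 4 and (10) now yield (21) with $\omega_{\mathcal B}$ in place of $\omega$. Finally,
$$
\mathbb P\big(\mathcal B,\ \omega(\mathbf E)>m\,\omega_{\mathcal B}(\mathbf E)\big)=\int_{\{\omega>m\omega_{\mathcal B}\}}\omega_{\mathcal B}\le\frac1m,
$$
which proves (21).

### Step 4: The error probability

By (11) and (12), the right side of (21) is at most $(1-\delta+o_P(1))D_\tau$. By Lemma 1 and (20), with probability tending to one,
$$
J-\log\frac{d\mathbb P_Z}{d\mathbb Q}\ge L\mathcal I+\theta_t(T+o_P(1))-D_\tau.
$$
Then (5) and (12) give $\mathrm P_{\rm e}\le F(\tau)+\delta+o(1)$. Letting $\delta\downarrow0$ proves Theorem 1. ∎

When $L\ge M$ and $L\ge cm^3$, Step 3 also applies with $t=0$ to $\mathbf S=\sqrt L\,\mathbf O$. In that case $\mathbf E_X=\mathbf 0$, so (22) directly gives $\omega_{\mathcal B}\le e^{o(m^2)}\gamma_0$. Since $m^2=\mathcal O(\theta_0)$, this ensemble achieves $F(0)+o(1)$.

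## Appendix D: Proofs of Theorems 2–4

### A. Proof of Theorem 2

Under (i), type (T3) cannot occur, so (19) gives $\inf F=F(1)+o(1)$.

Under (ii), we may therefore assume $L\ge cm^3$. With an independent $T_0\sim\mathcal N(0,1)$,
$$
F(\tau)=\mathbb P(L\mathcal I+\theta_\tau T_0-D_\tau\le\log G).
$$
On $\Omega$, (10) and (11) give
$$
\sup_{\tau\ge0}\{\theta_\tau|T_0|-D_\tau\}\le K(1+T_0^2)L/m.
$$
By (ii), both $\inf F$ and $F(1)$ equal $\mathbb P(L\mathcal I\le\log G)+o(1)$. In both cases, Step 1 of Appendix C shows that shell codebooks attain $F(1)$.

Under the hypotheses of (6), condition (ii) holds. Moreover, $L(\mathcal I-\mathbb E\mathcal I)+\theta_1T_0$ is asymptotically normal with variance $L^2V_1+ML(V_2+V_3)=ML\,\Xi_+$. This gives (6). ∎

### B. Proof of Theorem 3

For real $z$, let $\Upsilon(z)=\min_{\tau\ge\tau_0}\{D_\tau+z\theta_\tau\}$. If $\log G\le L\mathcal I-\Upsilon(z)$, then $\inf F\le\Phi(-z)$. If $\log G\ge L\mathcal I-\Upsilon(z)$, then $\inf F\ge\Phi(-z)$. Hence, for fixed $\varepsilon=\Phi(-z)\in(0,1)$ and $\delta>0$, Theorem 1 gives eventually
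$$
L\mathcal I-\Upsilon(z+\delta)-1\le\log G^*(L,\varepsilon)\le L\mathcal I-\Upsilon(z-\delta).\tag{23}
$$
For $z>0$ the minimizer lies in $[\tau_0,1]$. So $\Upsilon$ is $\sqrt{2mL}$-Lipschitz on $(0,\infty)$, and (7) follows.

The derivative of $D_\tau+z\theta_\tau$ is $(zLv_3-g(\tau))/(2\theta_\tau)$, where
$$
g(\tau)=(1-\tau)\theta_\tau\sum_{i,j}\frac{a_i^2a_j^2}{1-(1-\tau)a_ia_j}.
$$
The sum is decreasing on $[0,1]$. The factor $(1-\tau)\theta_\tau$ is strictly decreasing there, because $v_3\le v_2$. Thus the minimizer is unique. When $\tau_0=0$, it equals $0$ exactly when $zLv_3\ge g(0)$, which is the condition $L\ge L_{\rm c}$. Since $L_{\rm c}\ge cm^3$, the last paragraph of Appendix C proves the claim about orthogonal codewords. ∎

### C. Proof of Theorem 4

All $a_i$ equal $a$, so $v_2=nV_2$, $v_3=nV_3$, and $D_\tau=\frac12N^2\phi(a^2(\tau-1))$. Both assumptions hold. The case $\kappa=\infty$ follows from Theorem 2(i).

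If $\kappa<\infty$, then $\tau_0=0$ eventually. Define
$$
\chi(r,\kappa)=\inf_{\tau\ge0}\frac{r+\frac12\kappa y^2\phi(a^2(\tau-1))}{\sqrt{V_2+\tau V_3}}.
$$
This function is Lipschitz in $r$, uniformly in $\kappa$. In $\kappa$ it is concave, nondecreasing, and upper semicontinuous, and hence continuous on $[0,\infty)$. Theorem 1 therefore gives $\mathrm P_{\rm e}\to\Phi(\chi(r,\kappa))$. Since $\chi(r,0)=\min\{r/\sqrt{V_2},0\}$, this proves (8).

Now let $0<\kappa<\infty$ and $r\ne0$. The objective has a nonzero derivative at $\tau=1$, so its minimum is smaller than $r/\sqrt{V_2+V_3}$. The minimum is attained, and the objective exceeds $\chi(r,0)$ at every $\tau$. This proves both strict inequalities.

Finally, let $\kappa=0$ and $z<0$, and substitute $\tau=uL/n^3$. Locally uniformly in $u\ge0$,
$$
\frac nL(D_\tau+z\theta_\tau)\to\frac12y^2a^2u-|z|\sqrt{uV_3}.
$$
By (10) and (11), the minimizing $u$ stays bounded. Hence
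$$
\frac nL\Upsilon(z)\to-\frac{z^2V_3}{2y^2a^2}=-\frac{z^2(1-y)}{2y},
$$
and (23) gives (9). ∎
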